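# Sharp Rank Bounds for the Semidefinite Relaxation of Kernel Max-Sliced Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel max-sliced (KMS) Wasserstein distance compares two samples through the best scalar projection in a reproducing kernel Hilbert space. Wang, Boedihardjo and Xie approximate it by a semidefinite relaxation (SDR). They state that, for samples of size $n$, the SDR has an optimal solution of rank at most about $\sqrt{2n}$. We determine how small the rank can be made. Its worst-case value is exactly $n-1$, even for the Gaussian kernel, so the stated bound fails for every $n\ge4$. If a small relative error $\varepsilon$ is allowed, the necessary and sufficient rank is of order $\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$. The square-root bound also fails on typical data. For two uniform samples on a sphere of dimension proportional to $n$, with the median bandwidth, every optimal solution has effective rank $n^{4/7}$ up to logarithmic factors.

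## 1. Introduction

Wasserstein distances are hard to estimate in high dimension, and a common remedy is to project the data first. The max-sliced distance [5] uses the most discriminating linear functional. The KMS distance [18] uses the most discriminating function in the unit ball of a reproducing kernel Hilbert space (RKHS). Both lead to non-convex optimization problems.

Wang, Boedihardjo and Xie [17] write the squared KMS $2$-Wasserstein distance as a maximum over rank-one matrices and then drop the rank constraint. Their Theorem 4.5 states that the relaxation has an optimal solution of rank at most

$$k_n=1+\left\lfloor\sqrt{2n+9/4}-3/2\right\rfloor. \tag{1}$$

Their Theorem 4.6 states that an algorithm reaches this rank without losing accuracy. A solution of rank $k$ is a projection onto $k$ kernel features, so the rank measures how much dimension reduction survives the relaxation.

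We ask how far the rank can be lowered. Our contributions are as follows.

- **Optimal solutions.** The best bound is exactly $n-1$ (Theorem 3.1). It is attained by the Gaussian kernel on an open set of data. Thus (1) is false for all $n\ge4$.
- **Near-optimal solutions.** The worst-case rank needed to retain a fraction $1-\varepsilon$ of the optimal value is of order $\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$ (Theorem 3.3). The lower bound is our main construction. It shows that retaining one transport cost can require as many dimensions as preserving all pairwise distances.
- **Random samples.** In a null model for two-sample testing, with the kernel and bandwidth rule used in the experiments of [17], every optimal solution has rank at least $c(n/\log n)^{4/7}$. The exponent is sharp for the effective rank (Theorem 4.1).

### Literature Review

The SDR is the squared one-dimensional subspace robust Wasserstein distance of Paty and Cuturi [13], applied to feature vectors. General rank bounds for semidefinite programs are due to Barvinok [2] and Pataki [12]. Here the objective involves $(n-1)^2$ independent cross inner products, so their counting argument gives rank about $\sqrt2\,n$.

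So, Ye and Zhang [14] developed approximate rank reduction, which yields rank $O(\varepsilon^{-2}\log n)$. The optimal dimension in the Johnson–Lindenstrauss lemma follows from the lower bounds of Larsen and Nelson [10] and Alon and Klartag [1], and the recent upper bound of Jain [9]. The upper half of Theorem 3.3 is a short deduction from Jain's theorem.

The lower bounds in [1, 10] do not apply to our problem, because a good SDR solution need not preserve any prescribed pairwise distance. Izzo, Silwal and Zhou [8] prove dimension lower bounds for transport problems under Gaussian random projections. Our lower bound covers every feasible projection, including those chosen after seeing the data.

For random samples, we linearize the kernel matrix as El Karoui [6] does, and use the local Marchenko–Pastur law of Bloemendal et al. [3]. Optimal ranks in other random semidefinite programs are studied in [19].

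## 2. Background

Let $\Gamma_n$ be the set of nonnegative $n\times n$ matrices with all row and column sums equal to $1/n$.

**Definition 2.1 (Rank-Constrained SDR).** A *configuration* is a list $a_1,\dots,a_n,b_1,\dots,b_n$ of vectors in a Euclidean space. For $\pi\in\Gamma_n$ and $S\succeq0$, put

$$V_\pi=\sum_{i,j}\pi_{ij}(a_i-b_j)(a_i-b_j)^{\mathrm T},\qquad F(S)=\min_{\pi\in\Gamma_n}\langle V_\pi,S\rangle .$$

The relaxation is

$$\mathrm{Opt}=\max\{F(S):S\succeq0,\ \operatorname{tr}S=1\}. \tag{SDR}$$

We write $\mathrm{Opt}_k$ for the maximum under the additional constraint $\operatorname{rank}S\le k$.

Given data $x_1,\dots,x_n,y_1,\dots,y_n$ and a kernel $K$, take a configuration whose Gram matrix is the kernel matrix $\mathbf K$ of the pooled data. This is the SDR of [17], whose vectors $M_{i,j}$ are our differences $a_i-b_j$. In terms of the RKHS $\mathcal H$ and the empirical measures $\widehat\mu_n,\widehat\nu_n$,

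$$\mathrm{Opt}_k=\max\Big\{W_2^2(f_\#\widehat\mu_n,f_\#\widehat\nu_n):f=(f_1,\dots,f_k),\ \sum_l\|f_l\|_{\mathcal H}^2\le1\Big\}.$$

In particular, $\mathrm{Opt}_1$ is the squared KMS distance.

**Definition 2.2 (Worst-Case Rank).** For $\varepsilon\in[0,1)$, let $r(n,\varepsilon)$ be the least $k\ge1$ such that $\mathrm{Opt}_k\ge(1-\varepsilon)\mathrm{Opt}$ for every configuration.

The next lemma shows that $r(n,\varepsilon)$ is unchanged if we allow only the Gaussian kernel $K(x,y)=\exp(-|x-y|^2/(2\sigma^2))$ and distinct data points. The kernel matrix is then positive definite, as assumed in [17].

**Lemma 2.3 (Reduction to the Gaussian Kernel).** *Suppose that a configuration in $\mathbb R^D$ satisfies $\mathrm{Opt}_k<(1-\varepsilon)\mathrm{Opt}$. Then, for every bandwidth $\sigma$, the same inequality holds for the Gaussian kernel on a nonempty open set of pairwise distinct data in $\mathbb R^D$.*

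Let $\tilde a_i$ and $\tilde b_j$ be the two clouds, each centered at its own mean. Let $Q$ be the matrix $V_\pi$ for the product coupling $\pi_{ij}=n^{-2}$. Expanding the square gives

$$F(S)=\langle Q,S\rangle-2\,\mathrm{Cor}(S),\qquad \mathrm{Cor}(S):=\max_{\pi\in\Gamma_n}\sum_{i,j}\pi_{ij}\,\tilde a_i^{\mathrm T}S\tilde b_j\ \ge0. \tag{2}$$

Our quantitative lower bounds show that low rank forces $\mathrm{Cor}(S)$ to be large. They start from the following consequence of duality.

**Lemma 2.4 (Nonnegative Potentials).** *There are nonnegative vectors $f,g\in\mathbb R^n$, each with average $\mathrm{Cor}(S)$, such that $\tilde a_i^{\mathrm T}S\tilde b_j\le f_i+g_j$ for all $i,j$. Consequently,*

$$\sum_{i,j}|\tilde a_i^{\mathrm T}S\tilde b_j|\le4n^2\,\mathrm{Cor}(S).$$

Both lemmas are proved in Appendix A.

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The standard Gaussian measure is $\gamma$, and $J=I-\mathbf 1\mathbf 1^{\mathrm T}/n$. Positive constants $c,C$ may change from line to line. They are universal, except that in Section 4 and Appendix D they may depend on $\alpha$. "With high probability" means with probability tending to one.

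## 3. Worst-Case Rank Bounds

### 3.1. Optimal Solutions

**Theorem 3.1 (Exact Rank Bound).** *For every $n\ge2$, $r(n,0)=n-1$. More precisely:*

(I) *Any feasible $S$ can be replaced by a feasible $S'$ with $\operatorname{rank}S'\le n-1$ and $F(S')\ge F(S)$. For a configuration in $\mathbb R^{2n}$, this takes $O(n^3)$ arithmetic operations.*

(II) *For the Gaussian kernel, there is a nonempty open set of data in $\mathbb R^{n-1}$ on which every optimal solution has rank at least $n-1$.*

The proof is in Appendix B. The example consists of two linear images of a regular simplex.

**Remark 3.2 (Comparison with [17]).** The number $k_n$ in (1) is the largest integer $k$ with $k(k+1)\le2n+2$. It is smaller than $n-1$ for every $n\ge4$. Hence Theorems 4.5 and 4.6(I) of [17] fail for these $n$.

Their proof infers from Birkhoff's theorem that only $n$ dual transport constraints need to be binding. However, complementary slackness forces equality on the support of *every* optimal coupling. In our simplex configuration, all $n(n-1)$ off-diagonal constraints bind at every optimum. The statistical results of [17] and its analysis of mirror ascent do not use the rank bound.

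### 3.2. Near-Optimal Solutions

An exact obstruction leaves open the possibility that low rank costs almost nothing. The next theorem gives the trade-off.

**Theorem 3.3 (Rank versus Accuracy).** *There is a universal $\varepsilon_0>0$ such that, for all $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\min\Big\{n,\frac{\log(2+\varepsilon^2n)}{\varepsilon^2}\Big\}\le r(n,\varepsilon)\le C\min\Big\{n,\frac{\log(2+\varepsilon^2n)}{\varepsilon^2}\Big\}.$$

Thus linear rank is already necessary at relative accuracy $n^{-1/2}$. Imposing the rank (1) causes a worst-case relative loss of order exactly $n^{-1/4}\sqrt{\log n}$.

The lower bound comes from the following family of examples.

**Proposition 3.4 (Hard Configurations).** *There are universal constants $C_0,C_1,c_1>0$ with the following property. Let $n\ge C_0d$ and $L=\log(n/d)$. Some configuration in $\mathbb R^d$ satisfies*

$$1-C_1\sqrt{L/d}\le\mathrm{Opt}\le1,\qquad \mathrm{Opt}_k\le1-c_1\sqrt{\min\{1,L/k\}}\quad\text{for all }k\ge1.$$

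*Proof Sketch.* Suppose that both clouds give nearly the Gaussian mass to every union of $\sqrt{n/d}$ halfspaces. We show that every image of rank $k$ then admits a coupling with correlation at least $c\sqrt{\min\{1,L/k\}}$.

Independent Gaussian clouds have this property, but their largest cross inner products are of order $\sqrt{d\log n}$. This is too large when $d$ is close to $n$. We therefore draw the second cloud from a Gaussian law confined to slabs determined by the first. This reduces the inner products to $O(\sqrt{dL})$. A Fisher information estimate shows that unions of few halfspaces cannot detect the confinement. The full proof is in Appendix C. ∎

## 4. Rank Bounds for Random Samples

The preceding examples are designed to be difficult, and Lemma 2.3 places them at a scale much smaller than the bandwidth. We now show that the square-root bound fails without either feature.

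Define the *effective rank* of a feasible $S$ to be $\|S\|_F^{-2}$. By the Cauchy–Schwarz inequality, it is at most $\operatorname{rank}S$.

**Theorem 4.1 (Rank under the Null Hypothesis).** *Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniform on the unit sphere of $\mathbb R^d$, where*

$$d/n\to\alpha,\qquad 0<\alpha<1/(\sqrt e-1)\approx1.54.$$

*Use the Gaussian kernel with $\sigma$ equal to the median pairwise distance. With high probability, every optimal solution $S$ of (SDR) satisfies*

$$c\,n^{4/7}(\log n)^{-4/7}\le\|S\|_F^{-2}\le C\,n^{4/7}(\log n)^{3/7}.$$

*In particular, $\operatorname{rank}S\ge c(n/\log n)^{4/7}$.*

The proof is in Appendix D. The exponent comes from balancing two relative losses. Spreading $S$ over the top $m$ eigenvectors of the kernel matrix loses $(m/n)^{2/3}$ in the first term of (2). The optimal coupling removes a further $m^{-1/2}$, up to logarithms. These agree at $m=n^{4/7}$.

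**Remark 4.2 (Leading Eigenvector).** The rounding step in [17] keeps the leading eigenvector of $S$. In this model, that eigenvector carries only a fraction $O((\log n/n)^{2/7})$ of the trace, whichever optimal solution is chosen.

## 5. Concluding Remarks

We determined the worst-case rank of the KMS relaxation exactly, and its dependence on the accuracy up to constants. Two questions remain. Our examples use a growing data dimension, so better bounds may hold for the Gaussian kernel in fixed dimension. In Theorem 4.1, the matching upper bound concerns the effective rank, and we do not know whether the rank itself is larger.

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[2] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* 13, 1995.

[3] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014. arXiv:1308.5729.

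[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[5] I. Deshpande et al. Max-sliced Wasserstein distance and its use for GANs. *CVPR*, 2019.

[6] N. El Karoui. The spectrum of kernel random matrices. *Ann. Statist.* 38, 2010.

[7] E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64, 1989.

[8] Z. Izzo, S. Silwal and S. Zhou. Dimensionality reduction for Wasserstein barycenter. *NeurIPS*, 2021.

[9] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

[10] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[11] V. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.

[12] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.

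[13] F.-P. Paty and M. Cuturi. Subspace robust Wasserstein distances. *ICML*, 2019.

[14] A. M.-C. So, Y. Ye and J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.* 33, 2008.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] J. Wang, M. Boedihardjo and Y. Xie. Statistical and computational guarantees of kernel max-sliced Wasserstein distances. *ICML*, 2025. arXiv:2405.15441.

[18] J. Wang, R. Gao and Y. Xie. Two-sample test with kernel projected Wasserstein distance. *AISTATS*, 2022.

[19] *Optimal Rank and Stability of Random Semidefinite Programs*. arXiv:2612.48601.

## Appendix A. Proof of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3.* Let $Z$ have the configuration as its rows. Then $F(RR^{\mathrm T})$ is the squared Wasserstein distance between the first and last $n$ rows of $ZR$. By polar decomposition, for matrices $R,R'$ with $k$ columns,

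$$\{ZR:\|R\|_F\le1\}=\{(ZZ^{\mathrm T})^{1/2}R':\|R'\|_F\le1\}.$$

Hence $\mathrm{Opt}_k$ and $\mathrm{Opt}=\mathrm{Opt}_{2n}$ are continuous functions of the Gram matrix. Their ratio is invariant under a common translation or dilation of the configuration.

Let $\Phi$ be the Gaussian feature map, and take the data $t\sigma a_i$ and $t\sigma b_j$. As $t\to0$,

$$t^{-2}\big\langle\Phi(t\sigma z)-\Phi(0),\Phi(t\sigma z')-\Phi(0)\big\rangle
=\frac{e^{-t^2|z-z'|^2/2}-e^{-t^2|z|^2/2}-e^{-t^2|z'|^2/2}+1}{t^2}\to\langle z,z'\rangle.$$

The strict inequality therefore holds for small $t$. By continuity it holds on a neighborhood of these data. Pairwise distinct data form an open dense subset of that neighborhood. ∎

*Proof of Lemma 2.4.* Put $B_{ij}=\tilde a_i^{\mathrm T}S\tilde b_j$ and $\rho=\mathrm{Cor}(S)$. Linear programming duality gives $f^0,g^0$ with $B_{ij}\le f_i^0+g_j^0$ whose averages sum to $\rho$. Shift them so that both averages equal $\rho/2$.

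Each row of $B$ sums to zero, so averaging over $j$ gives $f_i^0+\rho/2\ge0$. Likewise $g_j^0+\rho/2\ge0$. Take $f=f^0+\rho/2$ and $g=g^0+\rho/2$. Finally,

$$\sum_{i,j}|B_{ij}|=2\sum_{i,j}(B_{ij})_+\le2\sum_{i,j}(f_i+g_j)=4n^2\rho.\qquad∎$$

## Appendix B. Proof of Theorem 3.1

*Proof of Part (I).* Write $S=RR^{\mathrm T}$. The vectors $R^{\mathrm T}\tilde a_i$ sum to zero, so the orthogonal projector $P$ onto their span has rank at most $n-1$. Let $q_1,q_2,\dots$ be an orthonormal basis of $\ker P$, and put

$$S_0=RPR^{\mathrm T},\qquad S_l=Rq_lq_l^{\mathrm T}R^{\mathrm T}\quad(l\ge1).$$

Then $S=\sum_{l\ge0}S_l$, and $\tilde a_i^{\mathrm T}S_l\tilde b_j=0$ for $l\ge1$. By (2), $F(S)=\sum_{l\ge0}F(S_l)$. The traces sum to one, so some nonzero $S_l$ satisfies $F(S_l/\operatorname{tr}S_l)\ge F(S)$. Its rank is at most $n-1$.

Finding it requires a factorization, an orthogonalization, a bounded number of matrix products and one assignment problem. Each costs $O(n^3)$. ∎

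*Proof of Part (II).* The case $n=2$ is trivial, so let $n\ge3$. We work in $E=\mathbf 1^\perp\subset\mathbb R^n$, and extend operators on $E$ by zero on $\mathbf 1$ when referring to their entries. Let $p_i=Je_i$. On $E$,

$$\sum_ip_i=0,\qquad\sum_ip_ip_i^{\mathrm T}=I,\qquad\sum_{i\ne j}p_ip_j^{\mathrm T}=-I.$$

Let $w\in E$ be the unit vector in the direction $(1,2,\dots,n-1,-\binom n2)$. Its coordinates are distinct and nonzero. Put $H=I+ww^{\mathrm T}$, and let $\pi^*$ be uniform on the off-diagonal pairs. Since $H^2+H^{-2}\succeq2I$,

$$V:=\sum_{i,j}\pi^*_{ij}(Hp_i+H^{-1}p_j)(Hp_i+H^{-1}p_j)^{\mathrm T}=\frac{H^2+H^{-2}}n-\frac{2I}{n(n-1)}\succ0.$$

Define the configuration

$$a_i=V^{-1/2}Hp_i,\qquad b_j=-V^{-1/2}H^{-1}p_j.$$

Then $V_{\pi^*}=I$. Hence a feasible $S$ has $F(S)\le1$, with equality exactly when $\pi^*$ is an optimal coupling for $S$.

Put $T=V^{-1/2}SV^{-1/2}$ and $B=HTH^{-1}$, so that $a_i^{\mathrm T}Sb_j=-B_{ij}$. Equality holds exactly when $\pi^*$ minimizes $\sum_{i,j}\pi_{ij}B_{ij}$ over $\Gamma_n$. For $S=V/\operatorname{tr}V$, the matrix $B$ is a positive multiple of $J$, and $\pi^*$ is a minimizer. Thus $\mathrm{Opt}=1$.

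Now let $S$ be any optimal solution. Complementary slackness gives

$$B_{ij}=f_i+g_j+D_{ij}$$

for some vectors $f,g$ and some $D=\operatorname{diag}(d_1,\dots,d_n)\succeq0$. Multiplying by $J$ on both sides yields $B=JDJ$.

In particular $B$ is symmetric, which means that $T$ commutes with $H^2=I+3ww^{\mathrm T}$. It follows that $T$ commutes with $H$, so $T=B=JDJ$, and that $Tw=\lambda w$ for some $\lambda$. Therefore, for some scalar $\lambda'$,

$$d_iw_i=\lambda w_i+\lambda'\qquad\text{for all }i.$$

If two of the $d_i$ vanished, distinctness of the $w_i$ would give $\lambda=\lambda'=0$. Since no $w_i$ is zero, this would force $D=0$ and $S=0$. So at most one $d_i$ vanishes.

Every nonzero $v\in E$ has at least two nonzero coordinates, and hence $v^{\mathrm T}Tv=\sum_id_iv_i^2>0$. Thus every optimal $S$ has rank $n-1$. By compactness, $\mathrm{Opt}_{n-2}<\mathrm{Opt}$. Lemma 2.3 with $\varepsilon=0$ completes the proof. ∎

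## Appendix C. Proof of Proposition 3.4 and Theorem 3.3

Let $\mathcal U_N$ be the class of unions of at most $N$ open halfspaces in $\mathbb R^d$. We use the following known results.

**Theorem C.1 (Jain [9, Theorem 1.1]).** *Let $0<\varepsilon<1/2$, and let $X$ be a set of at most $2n$ points in a Euclidean space. There is a linear map $A$ of rank at most $C\varepsilon^{-2}\log(2+\varepsilon^2n)$ such that*

$$(1-\varepsilon)|u-v|^2\le|A(u-v)|^2\le|u-v|^2\qquad(u,v\in X).$$

**Theorem C.2 (Sampling Bounds).** *Let $\widehat p$ be the empirical measure of $m\ge d$ independent samples from a law $p$ on $\mathbb R^d$.*

(I) *([4, Lemma 3.2.3] and [16, Theorem 8.3.23].) We have*

$$\mathbb E\sup_{U\in\mathcal U_N}|\widehat p(U)-p(U)|\le C\sqrt{dN\log(2N)/m}.$$

(II) *([15, Theorem 5.39 and Remark 5.40].) Suppose that $p\{x:|\langle\theta,x\rangle|>t\}\le e^{-t^2/2}$ for all unit vectors $\theta$ and all $t>0$. Then the second-moment matrices of $\widehat p$ and $p$ differ by at most $C\sqrt{d/m}$ in expected operator norm.*

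Call a cloud *$N$-Gaussian* if its empirical measure differs from $\gamma$ by at most $\eta:=1/100$ on every set in $\mathcal U_N$.

**Lemma C.3 (Low Rank Forces Correlation).** *Let both clouds be centered and $N$-Gaussian. Let $\ell\ge1$ be an integer with $100\cdot2^\ell\le N$. Then every $T\succeq0$ of rank $k\ge1$ satisfies*

$$\mathrm{Cor}(T)\ge c\sqrt{\min\{1,\ell/k\}}\ \operatorname{tr}T.$$

*Proof.* After decreasing $\ell$, we may assume that $\ell\le k$. Split the positive eigenvalues of $T$ into $\ell$ nonempty groups of size at most $2k/\ell$. This gives $T=\sum_{q=1}^\ell T_q$ with mutually orthogonal ranges, and

$$\Lambda:=\sum_q\|T_q\|_F\ge\sqrt{\ell/(2k)}\ \operatorname{tr}T.$$

Put $t=\Lambda/4$, and suppose for a contradiction that $\mathrm{Cor}(T)<t/200$.

Take $f,g$ from Lemma 2.4. By Markov's inequality, the sets $\mathcal I=\{i:f_i\le t/2\}$ and $\mathcal J=\{j:g_j\le t/2\}$ each omit at most $\eta n$ indices. Moreover,

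$$a_i^{\mathrm T}Tb_j\le t\qquad(i\in\mathcal I,\ j\in\mathcal J). \tag{3}$$

Call $z\in\mathbb R^d$ *exposed* if $a_i^{\mathrm T}Tz>t$ for at least $\eta2^{-\ell}n$ indices $i\in\mathcal I$.

**Step (i): Few vectors are exposed.** Draw $N$ independent uniform indices from $\{1,\dots,n\}$. Let $U\in\mathcal U_N$ be the union of the sets $\{z:a_i^{\mathrm T}Tz>t\}$ over the drawn indices that lie in $\mathcal I$. By (3), $U$ contains no $b_j$ with $j\in\mathcal J$. Hence $\gamma(U)\le2\eta$.

Each exposed vector lies in $U$ with probability at least $1-(1-\eta2^{-\ell})^N\ge1-e^{-1}>1/2$. By Fubini's theorem, the exposed vectors have Gaussian measure at most $4\eta$.

**Step (ii): Changing signs.** Fix $z$ with $T_qz\ne0$ for all $q$, which holds $\gamma$-almost everywhere. For $s\in\{\pm1\}^\ell$, let $z^s$ be obtained by multiplying the component of $z$ in the range of each $T_q$ by $s_q$. Put

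$$U_z=\bigcup_{s:\ z^s\text{ not exposed}}\{x:x^{\mathrm T}Tz^s>t\}\in\mathcal U_N.$$

This set contains $a_i$ for at most $\eta n$ indices in $\mathcal I$, and for at most $\eta n$ other indices. Hence $\gamma(U_z)\le3\eta$.

Let $x\sim\gamma$ and $Y=\sum_q|x^{\mathrm T}T_qz|$. The vectors $T_qz$ are orthogonal, so the sign vector $s=(\operatorname{sign}(x^{\mathrm T}T_qz))_q$ is uniform. Also $Y=x^{\mathrm T}Tz^s$. If $Y>t$, then either $x\in U_z$ or $z^s$ is exposed. Therefore

$$\mathbb P_x(Y>t)\le3\eta+2^{-\ell}\,\#\{s:z^s\text{ is exposed}\}.$$

Now average over an independent $z\sim\gamma$. Each map $z\mapsto z^s$ preserves $\gamma$, so Step (i) gives $\mathbb P(Y>t)\le7\eta=0.07$.

**Step (iii): Moments.** Let $\xi$ be a standard normal variable. Jensen's inequality in an eigenbasis gives $\mathbb E|T_qz|\ge\mathbb E|\xi|\cdot\|T_q\|_F$. Thus $\mathbb EY\ge(\mathbb E|\xi|)^2\Lambda>0.63\Lambda$. Minkowski's inequality gives $\mathbb EY^2\le\Lambda^2$. By the Paley–Zygmund inequality,

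$$\mathbb P(Y>t)\ge(0.63-0.25)^2>0.14.$$

This contradiction shows that $\mathrm{Cor}(T)\ge\Lambda/800$. ∎

We next construct the law of the second cloud. Using Gaussian measure on an intersection of slabs to replace $\log n$ by $\log(n/d)$ is an idea found in [7] and [1]. We need in addition that *all* low-dimensional marginals stay close to Gaussian.

**Lemma C.4 (Confined Gaussian).** *Let $n\ge3d$ and $\tau=2\sqrt{\log(n/d)}$. Let $u_1,\dots,u_m\in\mathbb R^d$ satisfy $|u_i|\le1$ and $\sum_iu_iu_i^{\mathrm T}\preceq(n/d)I$. There is a law $p$ on $\mathbb R^d$ such that, for $b\sim p$:*

(I) *$|\langle u_i,b\rangle|\le\tau+1$ for all $i$, almost surely;*

(II) *for every unit vector $\theta$, $|\langle\theta,b\rangle|$ is stochastically dominated by the absolute value of a standard normal variable;*

(III) *$|p(U)-\gamma(U)|\le C\sqrt{Nd/n}$ for all $N$ and all $U\in\mathcal U_N$.*

*Proof.* Let $\psi_0(s)$ equal $0$ for $s\le0$, equal $s^3/(1-s)$ for $0<s<1$, and equal $+\infty$ for $s\ge1$. The function $\psi(t)=\psi_0(|t|-\tau)$ is even and convex, and $e^{-\psi}$ is $C^2$. Also $\psi''e^{-\psi}$ is bounded by a universal constant and vanishes on $[-\tau,\tau]$. Define

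$$\Psi(b)=\sum_i\psi(\langle u_i,b\rangle),\qquad \mathrm dp\propto e^{-\Psi}\,\mathrm d\gamma.$$

Part (I) is immediate.

By Prékopa's theorem, each one-dimensional marginal of $p$ has an even log-concave density with respect to the standard normal law. This density is nonincreasing in $|t|$, which proves (II).

The same argument applies to the law $p_i$ obtained by omitting the $i$th term of $\Psi$. Hence $p_i\{|\langle u_i,b\rangle|>\tau\}\le e^{-\tau^2/2}=(d/n)^2$, and

$$\mathbb E_p\,\psi''(\langle u_i,b\rangle)=\frac{\mathbb E_{p_i}[(\psi''e^{-\psi})(\langle u_i,b\rangle)]}{\mathbb E_{p_i}[e^{-\psi(\langle u_i,b\rangle)}]}\le C(d/n)^2.$$

It follows that $\mathbb E_p\,\partial_\theta^2\Psi\le Cd/n$ for every unit vector $\theta$.

Integration by parts gives the two identities

$$\mathbb E_p\,\partial_\theta^2\Psi=\mathbb E_p(\partial_\theta\Psi)^2+\mathbb E_p[\langle\theta,b\rangle\partial_\theta\Psi],\qquad \mathbb E_p[\langle\theta,b\rangle\partial_\theta\Psi]=1-\mathbb E_p\langle\theta,b\rangle^2.$$

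There are no boundary terms, because $e^{-\Psi}$ is $C^2$ on $\mathbb R^d$ with bounded derivatives. The last expression is nonnegative by (II). Thus $\mathbb E_p(\partial_\theta\Psi)^2\le Cd/n$.

Let $X$ be a subspace of dimension at most $N$, with orthogonal projector $P_X$. Let $\rho$ be the density of $P_Xb$ with respect to the Gaussian measure $\gamma_X$ on $X$. Then $\nabla\log\rho=-\mathbb E_p[P_X\nabla\Psi\mid P_Xb]$. The Gaussian logarithmic Sobolev inequality and Jensen's inequality give

$$\int\rho\log\rho\,\mathrm d\gamma_X\le\tfrac12\,\mathbb E_p|P_X\nabla\Psi|^2\le CNd/n.$$

By Pinsker's inequality, this marginal is within $C\sqrt{Nd/n}$ of $\gamma_X$ in total variation. Membership in a set $U\in\mathcal U_N$ depends only on the projection onto the span of its normals. This proves (III). ∎

*Proof of Proposition 3.4.* Let $m=\lfloor n/2\rfloor$ and $N=\lfloor\sqrt{n/d}\rfloor$. By taking $C_0$ large, we make the errors in Theorem C.2 and Lemma C.4(III) smaller than any prescribed constant.

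By Theorem C.2 for $\gamma$, we can fix $a_1,\dots,a_m$ whose second-moment matrix lies between $I/2$ and $2I$, and whose empirical measure is within $1/400$ of $\gamma$ on $\mathcal U_N$.

Apply Lemma C.4 to $u_i=a_i/\max\{|a_i|,\sqrt d\}$. By Theorem C.2 for the resulting law $p$, we can fix $b_1,\dots,b_m$ in its support whose second-moment matrix is at most $2I$, and whose empirical measure is within $1/200$ of $\gamma$ on $\mathcal U_N$.

Complete each cloud by adding the negatives of its points, and also the origin if $n$ is odd. The class $\mathcal U_N$ is invariant under negation. Both completed clouds are therefore centered and $N$-Gaussian. The matrix $Q$ is the sum of their second-moment matrices, so $I/3\preceq Q\preceq4I$.

Lemma C.4(I) gives

$$\mathrm{Cor}(I)\le\frac{\tau+1}n\sum_i\big(|a_i|+\sqrt d\big)\le C\sqrt{Ld}.$$

For large $C_0$, Lemma C.3 applies with some $\ell\ge L/2$. Hence every $T\succeq0$ of rank at most $k$ has

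$$\mathrm{Cor}(T)\ge c\sqrt{\min\{1,L/k\}}\ \operatorname{tr}T.$$

Finally, pass to the configuration $Q^{-1/2}a_i,\ Q^{-1/2}b_j$. For feasible $S$, put $T=Q^{-1/2}SQ^{-1/2}$. This matrix has the same rank as $S$, and $\langle Q,T\rangle=1$. By (2), the new objective equals

$$1-2\,\mathrm{Cor}(T)/\langle Q,T\rangle,$$

where $\mathrm{Cor}$ and $Q$ refer to the original clouds. It is at most one. Taking $T$ proportional to $I$ gives the lower bound on $\mathrm{Opt}$. The inequality $\langle Q,T\rangle\le4\operatorname{tr}T$ gives the upper bound on $\mathrm{Opt}_k$. ∎

*Proof of Theorem 3.3.* **Upper bound.** We may assume that $\lambda:=\mathrm{Opt}>0$. By the minimax theorem, some $\pi^*\in\Gamma_n$ has $\|V_{\pi^*}\|=\lambda$. An optimal $S=RR^{\mathrm T}$ satisfies $\langle V_{\pi^*},S\rangle\ge\lambda$, so its range lies in the top eigenspace of $V_{\pi^*}$.

Apply Theorem C.1 to the points $R^{\mathrm T}a_i,R^{\mathrm T}b_j$, and put $S'=RA^{\mathrm T}AR^{\mathrm T}$. Then $F(S')\ge(1-\varepsilon)\lambda$. The range of $S'$ lies in the same eigenspace, so

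$$\lambda\operatorname{tr}S'=\langle V_{\pi^*},S'\rangle\le\langle V_{\pi^*},S\rangle=\lambda.$$

Normalizing $S'$ therefore does not decrease its value. Together with Theorem 3.1(I), this proves the upper bound.

**Lower bound.** Choose $\varepsilon_0<\min\{1/2,\ c_1/(1+C_1)\}$. Suppose first that $x:=\varepsilon^2n\ge C_2$ for a large constant $C_2$. Take $d=\lceil\varepsilon^{-2}\log x\rceil$ in Proposition 3.4. Then

$$n/d\ge C_0,\qquad\tfrac12\log x\le L\le\log x,\qquad\sqrt{L/d}\le\varepsilon.$$

If $\mathrm{Opt}_k\ge(1-\varepsilon)\mathrm{Opt}$, then $c_1\sqrt{\min\{1,L/k\}}\le(1+C_1)\varepsilon<c_1$. This forces $k\ge c\varepsilon^{-2}\log x$.

Now suppose that $\varepsilon^2n<C_2$, and put $\varepsilon'=\sqrt{C_2/n}$. If $\varepsilon'\le\varepsilon_0$, the first case gives $r(n,\varepsilon)\ge r(n,\varepsilon')\ge cn$. Otherwise $n$ is bounded by a universal constant, and $r(n,\varepsilon)\ge1$ suffices. ∎

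## Appendix D. Proof of Theorem 4.1

We use three known results, specialized to our setting.

**Theorem D.1 ([3, Theorems 2.5 and 2.10, Remark 2.7]).** *Let $G$ be a $2n\times d$ standard Gaussian matrix, where $\phi=2n/d$ has a limit in $(1,\infty)$. Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $W=GG^{\mathrm T}/d$, and put $w_+=(1+\sqrt\phi)^2$. With high probability,*

$$w_1\le w_++n^{-1/2},\qquad c(l/n)^{2/3}\le w_+-w_l\le C(l/n)^{2/3}\quad(\sqrt n\le l\le d/2).$$

*For deterministic unit vectors $v$ and deterministic $t\to0$ with $t\ge n^{-1/3}$,*

$$v^{\mathrm T}\big((w_++t)I-W\big)^{-1}v-\frac1{\phi+\sqrt\phi}\to0\quad\text{in probability}.$$

**Theorem D.2 ([15, Theorem 5.62]).** *Let $\xi_1,\dots,\xi_m$ be independent random unit vectors in $\mathbb R^D$, where $D\ge m\ge2$ and $\mathbb E\xi_i\xi_i^{\mathrm T}=I/D$. Their Gram matrix $\Xi$ satisfies*

$$\mathbb E\|\Xi-I\|\le C\Big(\log m\cdot\mathbb E\max_i\sum_{j\ne i}\Xi_{ij}^2\Big)^{1/2}.$$

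**Theorem D.3 (Dvoretzky–Milman; see [11]).** *Suppose that a seminorm on $\mathbb R^{2n}$ is at most $|\cdot|$ and has mean at least $1/2$ on the unit sphere. There is a universal $c_0>0$ such that, with high probability, it is at least $|\cdot|/4$ on a uniformly random subspace of dimension at most $c_0n$.*

Write the pooled data as $z_i=g_i/|g_i|$, where $g_1,\dots,g_{2n}$ are the rows of $G$. Set

$$\beta=2\sqrt e-3>0,\qquad\mathbf K_0=W+\beta I,\qquad\delta=(\log n/n)^{2/7},\qquad m=\lceil n\delta^{3/2}\rceil.$$

Both $(m/n)^{2/3}$ and $\sqrt{\log n/m}$ are of order $\delta$. The estimates below hold with high probability, on an event that does not depend on $S$.

**Step (i): Linearize the kernel.** Put $t_{ij}=\langle z_i,z_j\rangle$. Concentration on the sphere gives $\max_{i\ne j}|t_{ij}|\le C\sqrt{\log n/n}$ and $\mathbb E\max_{i\ne j}t_{ij}^4\le C(\log n/n)^2$. In particular, $h:=\sigma^{-2}=1/2+O(\sqrt{\log n/n})$. Define

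$$\mathbf K_1=\frac{e^h}h\mathbf K-\Big(\frac1h+\frac h{2d}\Big)\mathbf 1\mathbf 1^{\mathrm T}.$$

Since $\mathbf K_{ij}=e^{-h}e^{ht_{ij}}$, the diagonal entries of $\mathbf K_1$ are $1+\beta+O(\sqrt{\log n/n})$. Its off-diagonal entries are

$$t_{ij}+\tfrac h2\Delta_{ij}+O(|t_{ij}|^3),\qquad\Delta_{ij}:=t_{ij}^2-1/d.$$

Set $\Delta_{ii}=0$. The cubic remainder has Frobenius norm $O(n^{-1/2}\log^{3/2}n)$.

To bound $\Delta$, take $\xi_i=(z_iz_i^{\mathrm T}-I/d)/\sqrt{1-1/d}$. These are unit vectors in the space of traceless symmetric matrices, with Gram matrix $I+\Delta/(1-1/d)$. Their second-moment operator is scalar, because $\mathbb E(z_i^{\mathrm T}Mz_i)^2=2\|M\|_F^2/(d(d+2))$ for every $M$ in that space. Theorem D.2 gives $\mathbb E\|\Delta\|\le Cn^{-1/2}\log^{3/2}n$.

Finally, $|g_i|^2/d=1+O(\sqrt{\log n/n})$ for all $i$, and $\|W\|\le C$. So the matrix $(t_{ij})$ is within $C\sqrt{\log n/n}$ of $W$ in operator norm. Altogether,

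$$\|\mathbf K_1-\mathbf K_0\|\le n^{-1/3}.$$

Since $\mathbf K_0\succeq\beta I$, we also have $\mathbf K_1\succ0$ and $\|\mathbf K_1^{1/2}-\mathbf K_0^{1/2}\|\le Cn^{-1/3}$.

The optimal value is positive, so every optimal solution is supported on the span of the differences $a_i-b_j$. Otherwise, compressing it to that span would preserve its value and lower its trace. Replacing $\mathbf K$ by $\mathbf K_1$ only rescales the Gram matrix of these differences. It therefore leaves the nonzero spectra of optimal solutions unchanged.

For $s=0,1$, let $F_s$ be the objective for the configuration formed by the columns of $\mathbf K_s^{1/2}$. For this configuration $V_\pi=\mathbf K_s^{1/2}L_\pi\mathbf K_s^{1/2}$, where

$$L_\pi=\sum_{i,j}\pi_{ij}(e_i-e_{n+j})(e_i-e_{n+j})^{\mathrm T},\qquad\|L_\pi\|\le2/n.$$

Thus $n|F_1(S)-F_0(S)|\le Cn^{-1/3}=o(\delta)$, uniformly over feasible $S$. It suffices to prove the conclusion for every feasible $S$ with

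$$nF_0(S)\ge n\max F_0-\delta. \tag{4}$$

From now on, $a_i$, $b_j$, $Q$ and $\mathrm{Cor}$ refer to $\mathbf K_0$.

**Step (ii): Bound the optimum from below.** Put $\kappa_l=w_l+\beta$ and $\lambda=w_++\beta+\delta$. For $l\le d$, let $P_l$ project onto the top $l$ eigenvectors of $\mathbf K_0$. By rotational invariance, its range is a uniformly random subspace.

Apply concentration on the sphere to the unit vectors $(e_i\pm e_j)/\sqrt2$, $i\ne j$. All their squared lengths after projection by $P_m$ equal $\frac m{2n}(1+O(\sqrt{\log n/m}))$. By polarization, the off-diagonal entries of $P_m$ are $O(\sqrt{m\log n}/n)$.

The matrix $S_0=\mathbf K_0^{-1}P_m$ therefore satisfies

$$\operatorname{tr}S_0\le m/\kappa_m,\qquad nF_0(S_0)=n\min_\pi\langle L_\pi,P_m\rangle\ge m-C\sqrt{m\log n}.$$

Theorem D.1 now gives

$$n\max F_0\ge\kappa_m(1-C\delta)\ge\lambda-C\delta. \tag{5}$$

**Step (iii): Bound the objective from above.** Let $v=(\mathbf 1,-\mathbf 1)/\sqrt{2n}$. For the product coupling, $nL_\pi\preceq I+vv^{\mathrm T}$. Hence $nQ\preceq\mathbf K_0+uu^{\mathrm T}$, where $u=\mathbf K_0^{1/2}v$.

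Put $A=\lambda I-\mathbf K_0$, which is positive definite by Theorem D.1. The same theorem gives

$$u^{\mathrm T}A^{-1}u=\lambda\,v^{\mathrm T}A^{-1}v-1=\frac{1+\beta+\sqrt\phi}{\phi+\sqrt\phi}+o(1).$$

The assumption on $\alpha$ says exactly that $\lim\phi>1+\beta$. So $u^{\mathrm T}A^{-1}u\le1-c$, and therefore $uu^{\mathrm T}\preceq(1-c)A$. By (2),

$$nF_0(S)\le\lambda-c\langle A,S\rangle-2n\,\mathrm{Cor}(S).$$

Combining this with (4) and (5), we obtain

$$\langle A,S\rangle\le C\delta,\qquad n\,\mathrm{Cor}(S)\le C\delta. \tag{6}$$

**Step (iv): Upper bound on the effective rank.** By (6) and Theorem D.1,

$$\operatorname{tr}\big((I-P_l)S\big)\le C\delta\,(n/l)^{2/3}\qquad(m\le l\le d/2). \tag{7}$$

Take $l$ to be a large constant multiple of $m$. Then $1/2\le\langle P_l,S\rangle\le\sqrt l\,\|S\|_F$. Thus $\|S\|_F^{-2}\le Cm$, which is the stated upper bound.

**Step (v): Lower bound on the effective rank.** Let $P=P_q$ with $q=\lfloor\min\{c_0n,d/2\}\rfloor$, and put $S_1=PSP$. By (7), $\operatorname{tr}((I-P)S)\le C\delta$. Writing $S=RR^{\mathrm T}$, we have

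$$\|PS(I-P)\|_F\le\|PR\|\,\|(I-P)R\|_F\le C\sqrt{\delta\|S_1\|_F}.$$

The block $(I-P)S(I-P)$ has Frobenius norm at most its trace. Hence

$$\|S-S_1\|_F\le C\sqrt{\delta\|S_1\|_F}+C\delta. \tag{8}$$

For $(x,y)\in\mathbb R^n\times\mathbb R^n$, consider the seminorms $\|Jx\|_1/\sqrt n$ and $\|Jy\|_1/\sqrt n$. Each is at most the Euclidean norm. Gaussian integration shows that each has spherical mean at least $0.56\sqrt{1-1/n}$. Theorem D.3 therefore applies to both on the range of $P$. The matrix $\mathbf K_0^{1/2}\succeq\sqrt\beta\,I$ preserves this range, so

$$\sum_i|\langle\tilde a_i,w\rangle|\ge c\sqrt n\,|w|,\qquad\sum_j|\langle\tilde b_j,w\rangle|\ge c\sqrt n\,|w|\qquad(w\in\operatorname{range}P).$$

Let $g$ be an independent standard Gaussian vector. Using the second inequality and then the first,

$$\sum_{i,j}|\tilde a_i^{\mathrm T}S_1\tilde b_j|\ge c\sqrt n\sum_i|S_1\tilde a_i|\ge c\sqrt n\ \mathbb E_g\sum_i|\langle\tilde a_i,S_1g\rangle|\ge cn\,\mathbb E_g|S_1g|\ge cn\|S_1\|_F.$$

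On the other hand, Lemma 2.4 and the Cauchy–Schwarz inequality give

$$\sum_{i,j}|\tilde a_i^{\mathrm T}S_1\tilde b_j|\le4n^2\,\mathrm{Cor}(S)+n\|\mathbf K_0\|\,\|S-S_1\|_F.$$

Together with (6) and (8), these imply

$$\|S_1\|_F\le C\delta+C\sqrt{\delta\|S_1\|_F}.$$

Hence $\|S_1\|_F\le C\delta$, and (8) gives $\|S\|_F\le C\delta$. Thus $\|S\|_F^{-2}\ge c(n/\log n)^{4/7}$, which completes the proof. ∎
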